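# A nearly linear number of tests is necessary and sufficient for Gaussian covariance selection when non-zero partial correlations are bounded away from zero

Claude

*Autonomous unpublished manuscript*

## Abstract

The knock-one-out (KOO) method selects the non-zero partial correlations of $p$ normal variables by $p(p-1)/2$ comparisons of an information criterion. We determine, up to logarithmic factors, how far this number can be reduced. Suppose that every non-zero partial correlation is at least $\kappa$ in absolute value, and that $n-p\ge C_0\kappa^{-2}\log p$, where $n+1$ is the sample size. We construct a randomized consistent method which makes $O(\kappa^{-2}p\log^4p)$ yes/no tests, each based on a bounded number of exactly evaluated criteria. It needs neither sparsity nor a bound on the condition number. Conversely, every method based on yes/no tests needs at least a constant times $\min(p^2,\kappa^{-2}p)$ of them. For fixed $\kappa$ and degrees at most a small multiple of $p/\log p$, the exact order is $p\log p$, and it is attained by knocking out at most two pairs at a time. Without the degree bound, if $\kappa<1/4$ is fixed and $n/p^3\to\infty$, methods which knock out boundedly many pairs need order $p^2$ criterion values.

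*AMS 2020 Subject Classification*: primary 62H22; secondary 68W20

*Key Words and Phrases*: Covariance selection, Information criteria, KOO method, Partial correlations, Query complexity.

*Abbreviated title*: Number of Tests for Covariance Selection

# 1. Introduction

Consider a sample of size $n+1$ from $\mathrm N_p(\boldsymbol\mu,\Sigma)$, where $\Sigma$ is nonsingular and $n\ge p$. Its covariance matrix $S$ satisfies $nS\sim \mathrm W_p(n,\Sigma)$. Write $\rho_{ij}$ and $r_{ij}$ for the population and sample partial correlations of variables $i$ and $j$ given all the others. Let $\boldsymbol\omega$ be the set of all unordered pairs of variables. Covariance selection (Dempster, 1972) is the problem of finding

$$J_*=\{(i,j)\in\boldsymbol\omega\mid\rho_{ij}\ne0\}.$$

We regard each model $J\subset\boldsymbol\omega$ as a graph. Up to an additive constant, its information criterion is

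$$\mathrm{GIC}_{J,d}=n\log\det\widehat\Sigma_J+d\,(p+|J|),\tag{1.1}$$

where $\widehat\Sigma_J$ maximizes the Wishart likelihood under $J$, and $d$ is a given penalty.

There are $2^{p(p-1)/2}$ models. Yamada, Sakurai and Fujikoshi, cited below as YSF, avoid an exhaustive search by the KOO method, which goes back to Zhao et al. (1986) and Nishii et al. (1988). The method compares the full model with each of the $p(p-1)/2$ models that omit one pair. YSF prove consistency for BIC when $\lim\log p/\log n<1/4$, and for a modified BIC in a framework that includes $p/n\to c\in(0,1)$. They assume that the non-zero partial correlations are bounded away from zero, and they put no restriction on $|J_*|$.

We ask how far the number $p(p-1)/2$ can be reduced in this setting. For $0<\kappa<1$ we use the following assumptions.

B1: $|\rho_{ij}|\ge\kappa$ for all $(i,j)\in J_*$.

B2: $n-p\ge C_0\kappa^{-2}\log p$, where $C_0$ is a sufficiently large absolute constant.

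Assumption A3 of YSF is B1 with a fixed $\kappa$. For fixed $\kappa$, B2 holds eventually in both of their asymptotic frameworks.

One might expect that every pair has to be examined, since $J_*$ may be the complete graph with one unknown pair removed. We show that this is not so. For fixed $\kappa$, under B1 and B2, $O(p\log^4p)$ tests suffice for all graphs, and order $p\log p$ tests are necessary. We also find the dependence on $\kappa$ up to logarithmic factors, and we study methods that stay close to the full model.

Multiple testing of partial correlations (Drton and Perlman, 2007) examines all pairs, as KOO does. The subquadratic results known to us rely on sparsity. Angluin and Chen (2008) learn a hidden graph with $q$ edges from $O(q\log p)$ edge-detecting queries. The closest work is that of Lugosi et al. (2021). They use a weaker oracle, which returns entries of $\Sigma$, and recover graphs of bounded degree and small treewidth from a nearly linear number of queries. For general symmetric matrices, Rising et al. (2015) solve the principal minor assignment problem with $O(p^2)$ minors.

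Alon and Klartag (2017) show that order $\varepsilon^{-2}p\log p$ bits are necessary and sufficient to store a correlation matrix to entrywise accuracy $\varepsilon\ge p^{-0.49}$. Their encoder sees the whole matrix. Our first lower bound is a counting argument of the same kind. Our main construction shows that a description of nearly this length can be obtained from criterion values. It uses the randomly pivoted Cholesky decomposition (Chen et al., 2025), and a block version of coordinated threshold sampling for inner products (Daliri et al., 2024). Our second construction uses the random hyperplane sketch of Charikar (2002), with the sampling error of $S$ supplying the hyperplanes.

Section 2 defines the methods and states the results. Section 3 gives examples, and Section 4 discusses the limitations. All proofs are in the Appendix.

# 2. Knock-out methods

## 2.1. Knock-out statistics and tests

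For $J\subset\boldsymbol\omega$ define the knock-out statistic

$$T_J=\mathrm{GIC}_{J,d}-\mathrm{GIC}_{\boldsymbol\omega,d}=n\lambda(J)-d\,|\boldsymbol\omega\setminus J|,\qquad \lambda(J)=\log\frac{\det\widehat\Sigma_J}{\det S}.\tag{2.1}$$

Knowing $T_J$ is the same as knowing $\lambda(J)$. If $J$ omits only $(i,j)$, then $\lambda(J)=-\log(1-r_{ij}^2)$, and $T_J$ is the KOO statistic.

A *test* is a yes/no question about the exact values of at most 16 statistics $T_J$. A *method* makes tests one after another and then outputs a model $\widehat J$. Its choices may depend on $n$, $p$, $\kappa$, the earlier answers, and random numbers independent of the data. It sees the data only through the answers. KOO, stepwise selection and exhaustive search are all of this form. A method with $Q$ tests evaluates at most $16Q+1$ criteria.

## 2.2. The number of tests

We begin with the lower bound.

**Theorem 2.1.** *Let $p\ge10$, $p^{-1/2}\le\kappa<1$ and $D=\max\{1,\lfloor1/(4\kappa^2)\rfloor\}$. Suppose that a method makes at most $Q$ tests, and that $\Pr(\widehat J=J_*)\ge1/2$ whenever* B1 *holds and $J_*$ has maximum degree at most $D$. Then, for every $n$,*

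$$Q\ge\frac{p\log_2(2p\kappa^2)}{128\,\kappa^2}-1.$$

The class defined by B1 grows as $\kappa$ decreases. Hence order $p^2$ tests are needed for all $\kappa\le p^{-1/2}$, and in that range the KOO count has the optimal order.

Our main result attains the lower bound up to logarithmic factors. Here and below, $C$ denotes an absolute constant whose value may change.

**Theorem 2.2.** *There is a method with at most $C\kappa^{-2}p\log^4p$ tests such that, under* B1 *and* B2,

$$\Pr(\widehat J=J_*)\ge1-C/p.$$

Thus, under B2, the smallest number of tests which suffices for all $\Sigma$ satisfying B1 is $\min(p^2,\kappa^{-2}p)$, up to logarithmic factors.

## 2.3. Methods which stay near the full model

The method of Theorem 2.2 evaluates models far from $\boldsymbol\omega$. Under a mild degree bound this is unnecessary, and the extra logarithms disappear.

**Theorem 2.3.** *Let $m=\lceil C_1\kappa^{-2}\log p\rceil$, where $C_1$ is a suitable absolute constant. There is a method with at most $3mp$ tests, using only models that omit at most two pairs, with the following property. If* B1 *and* B2 *hold and $J_*$ has maximum degree at most $p/m-1$, then $\Pr(\widehat J=J_*)\ge1-C/p$.*

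For $\kappa\ge p^{-1/5}$ and large $p$, this class contains the class in Theorem 2.1. The optimal number of tests for it therefore has the exact order $\kappa^{-2}p\log p$.

The next theorem shows that the degree bound cannot simply be dropped. It holds even for procedures that keep the real values of the statistics.

**Theorem 2.4.** *Fix $\kappa<1/4$, and let $p\to\infty$ and $n/p^3\to\infty$. Consider a randomized procedure which adaptively observes the exact values of at most $Q$ statistics $T_J$, each with $|\boldsymbol\omega\setminus J|\le k$. If $\Pr(\widehat J=J_*)\ge1-\alpha$ for all $\Sigma$ satisfying* B1, *then*

$$Q\ge\frac{1-\alpha-o(1)}{k(2k-1)}\cdot\frac{p(p-1)}2.$$

The condition $n/p^3\to\infty$ holds in the framework that YSF use for BIC. In that framework, a uniformly consistent procedure based on KOO statistics alone must compute almost all of them.

# 3. Examples

YSF simulate three settings: $\Sigma^{-1}=I$; a tridiagonal $\Sigma^{-1}$ with unit diagonal and off-diagonal entries $-1/2$; and $\Sigma^{-1}=I+\mathbf 1\mathbf 1'$. All three satisfy B1 with $\kappa=1/2$. Under B2 and for large $p$, Theorem 2.3 covers the first two, and Theorem 2.2 covers all three.

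Theorem 2.3 also covers graphs with many edges. Let $\Sigma^{-1}$ be block diagonal, with blocks $I+\mathbf 1\mathbf 1'$ of size $\lfloor p/m\rfloor$. Then $|J_*|$ has order $p^2/\log p$, and the method finds all these pairs with $O(p\log p)$ tests.

Table 1: Orders of the cost for fixed $\kappa<1/4$, under B1 and B2.

| Information used | True models | Lower bound | Upper bound |
|---|---|---|---|
| Tests on arbitrary models | all | $p\log p$ | $p\log^4p$ |
| Tests, at most two pairs omitted | degree $\le p/m-1$ | $p\log p$ | $p\log p$ |
| Real values, boundedly many pairs omitted, $n/p^3\to\infty$ | all | $p^2$ | $p^2$ (KOO) |

# 4. Discussion and conclusions

Under the assumptions of YSF, with $\kappa$ known, the number of criteria can be reduced from quadratic to nearly linear in $p$. Among methods based on tests, at most a further factor of order $\log^3p$ can be gained. We have not closed this gap for unrestricted graphs.

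Our cost is the number of tests or criterion values, which is the count that YSF use to motivate KOO. We make no claim about running time, since one matrix inversion yields all KOO statistics. The constants in Theorem 2.2 are large. Its sign test assumes exact criterion values, and we have not studied its numerical stability.

Theorem 2.1 extends to procedures that read $b$ bits of each criterion, with the bound divided by $b$. It does not cover procedures that keep infinitely many digits for arbitrary models.

# A Proofs of Theorems 2.1–2.4

Throughout, $\ell=\log p$. In Theorems 2.2 and 2.3 we may assume that $p$ is large. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $M_A$ for a principal submatrix. We use standard properties of Wishart matrices (Muirhead, 1982, Chapter 3) and standard concentration inequalities (Vershynin, 2018).

## A1. Preliminary Results

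The statistic $r_{ij}$ is distributed as the uncentered correlation of $n-p+2$ independent centered normal pairs with correlation $\rho_{ij}$. Bernstein's inequality gives $\Pr(|r_{ij}-\rho_{ij}|>t)\le Ce^{-(n-p)t^2/C}$ for $t\le1$. Under B2, the event

$$\mathcal E=\Big\{\max_{i<j}|r_{ij}-\rho_{ij}|\le\kappa/4\Big\}$$

therefore has probability at least $1-1/p$. On $\mathcal E$, under B1, the KOO test "$|r_{ij}|>\kappa/2$" is correct for every pair.

We use two classical facts (Dempster, 1972; Lauritzen, 1996, Chapter 5). First, $\widehat\Sigma_J$ maximizes the determinant among positive definite matrices that agree with $S$ on $J$ and on the diagonal. Second, if the omitted pairs are exactly those joining two disjoint sets $A$ and $B$, this maximum is

$$\det S_{A^c}\,\det S_{B^c}\big/\det S_{(A\cup B)^c}.\tag{A.1}$$

Formula (A.1) holds whenever the two specified blocks $S_{A^c}$ and $S_{B^c}$ are positive definite.

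The statistics $\lambda(J)$ do not change when the variables are multiplied by non-zero constants. Almost surely, we can rescale them so that $K=S^{-1}$ satisfies

$$K_{ii}=1,\qquad K_{ip}>0\qquad(1\le i\le p).$$

Then $|K_{ij}|=|r_{ij}|$ for $i\ne j$. For a set $U$ of variables, let

$$K^U=K-K_{\cdot U}K_U^{-1}K_{U\cdot}.$$

This matrix is positive semidefinite. Its rows in $U$ vanish, and its block on $U^c$ is $(S_{U^c})^{-1}$.

**Lemma A1.** *Let $U\subset\{1,\dots,p-1\}$ and $i,j\le p-1$. Almost surely, $(K^U_{ii},K^U_{jj},K^U_{ij})$ equals a fixed Borel function of at most 16 statistics $\lambda(J)$. Three statistics suffice for $K^U_{ii}$.*

**Proof.** We may assume $i,j\notin U$. Let $F(A)$ be the value of $\lambda$ for the model that omits all pairs meeting $A$. Since $\det S_{A^c}=\det S\det K_A$,

$$F(A)=\log\det K_A+\sum_{a\in A}\log S_{aa}.$$

Hence, for disjoint $A$ and $B$,

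$$\log\det (K^A)_B=F(A\cup B)-F(A)-\sum_{b\in B}F(\{b\}).\tag{A.2}$$

This proves the last assertion. Now let $i\neq j$.

Apply (A.2) with $A\in\{\emptyset,U\}$ and $B\subset\{i,j,p\}$. As $F(\emptyset)=0$, this uses at most 15 statistics. They determine $K^A_{ii}$, $K^A_{jj}$ and $(K^A_{ij})^2$ for each $A\in\{\emptyset,\{p\},U,U^+\}$, where $U^+=U\cup\{p\}$.

The difference $K_{ij}-K^{\{p\}}_{ij}=K_{ip}K_{jp}$ is known and positive. The squares of both terms are known, so $K_{ij}$ and $K^{\{p\}}_{ij}$ are known with their signs. This settles the case $U=\emptyset$.

Let $U\ne\emptyset$. Since $K^U-K^{U^+}$ has rank one,

$$(K^U_{ij}-K^{U^+}_{ij})^2=(K^U_{ii}-K^{U^+}_{ii})(K^U_{jj}-K^{U^+}_{jj}).$$

Thus the pair $(K^U_{ij},K^{U^+}_{ij})$ is known up to a common sign. We find this sign from one non-decomposable model.

Let $J$ omit $(i,j)$ and all pairs $(p,u)$ with $u\in U$. Adding $x$ to $S_{ij}$ and $S_{ji}$ multiplies $\det S_{A^c}$ by

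$$\varphi_A(x)=(1+xK^A_{ij})^2-x^2K^A_{ii}K^A_{jj}.$$

Maximize the determinant first over the entries $(p,u)$, using (A.1), and then over $x$. This gives

$$y:=\exp\{\lambda(J)-F(\{p\})-F(U)+F(U^+)\}=\max_x\frac{\varphi_{\{p\}}(x)\varphi_U(x)}{\varphi_{U^+}(x)}.$$

The maximum is attained inside the open interval of feasible $x$. Therefore the quartic

$$P(x)=\varphi_{\{p\}}(x)\varphi_U(x)-y\varphi_{U^+}(x)$$

has a multiple root. With the wrong common sign we would obtain, after replacing $x$ by $-x$, the quartic

$$\widetilde P(x)=\varphi_{\{p\}}(-x)\varphi_U(x)-y\varphi_{U^+}(x).$$

It suffices to show that $\widetilde P$ almost surely has simple roots.

Rescaling the variables only rescales $x$, so for this step we may define the $\varphi_A$ from the unnormalized $S^{-1}$. The likelihood equations have a nonsingular Jacobian, so $\widehat\Sigma_J$ is real analytic in $S$. The discriminant of $\widetilde P$ is thus real analytic on the connected cone of positive definite matrices. Since $S$ has a density, we need only one point at which the discriminant is non-zero.

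Fix $u\in U$. Let $S^{-1}$ have unit diagonal, entries $1/3$ at the pairs $(i,p),(j,p),(i,u),(j,u)$, and zeros elsewhere. This matrix is positive definite and belongs to the model $J$, and we get $y=1$. Moreover,

$$\varphi_{\{p\}}(x)=\varphi_U(x)=(1-x)(1+7x/9),\qquad \varphi_{U^+}(x)=(1-x)(1+5x/9).$$

Hence $\widetilde P(x)=x(1-x)(36-49x-49x^2)/81$, which has four distinct roots. □

## A2. Proof of Theorem 2.1

Marcus et al. (2015) prove that every graph of maximum degree at most $D$, where $D\ge2$, has a signed adjacency matrix $A$ whose largest eigenvalue is at most $2\sqrt{D-1}$. For our $D$, the matrix $\Sigma^{-1}=I-\kappa A$ is then positive definite. When $D=1$ it is positive definite because $\kappa<1$. So every graph of maximum degree at most $D$ is the true model of some $\Sigma$ satisfying B1.

Let $g=\lfloor p/(2D)\rfloor$. Take $D$ left groups and $D$ right groups of $g$ vertices each. Join each left group to each right group by an arbitrary perfect matching. This gives $M=(g!)^{D^2}$ graphs of maximum degree $D$. We have $g\ge p/(4D)$, $g\ge(2p\kappa^2)^{1/2}$ and $D\ge1/(8\kappa^2)$. Hence

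$$\log_2M\ge\frac{D^2g}2\log_2g\ge\frac{p\log_2(2p\kappa^2)}{128\,\kappa^2}.$$

Once its random numbers are fixed, the method has at most $2^Q$ possible outputs. Its success probability, averaged over the $M$ graphs, is therefore at most $2^Q/M$. So $Q\ge\log_2M-1$. □

## A3. Proof of Theorem 2.2

If $\kappa<p^{-1/2}$, we make all $p(p-1)/2$ KOO tests. Otherwise we use KOO tests only for the pairs containing variable $p$. In the rest of this subsection we set the last row and column of $K$ to zero, which does not affect the entries in Lemma A1.

Put $\varepsilon=\kappa/5\ge1/p$, and fix an $S$ for which Lemma A1 holds for all $U,i,j$. We construct $\widehat K$ from $C\varepsilon^{-2}p\ell^4$ tests so that

$$\Pr\Big(\max_{i,j}|\widehat K_{ij}-K_{ij}|\le\varepsilon\Big)\ge1-C/p,\tag{A.3}$$

where the probability refers to the random numbers. On $\mathcal E$ and the event in (A.3), the rule $|\widehat K_{ij}|>\kappa/2$ is correct for all remaining pairs. So (A.3) proves the theorem.

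We first choose a Cholesky factor of $K$ in which the large entries of each row are well spread out. We then sample blocks of its columns.

### A3.1. Random pivots

Let $\tau_*=200\ell/\varepsilon$, and start from $U=\emptyset$. Propose each variable $j<p$ at the times of an independent Poisson process of rate one on $[0,\tau_*]$. Accept a proposal with probability $K^U_{jj}\le1$, and in that case add $j$ to $U$. By Lemma A1, a proposal costs one test. We give up if there are more than $2p\tau_*$ proposals, which has probability $O(1/p)$.

Write $K(\tau)$ for the matrix $K^U$ at time $\tau$. It decreases in the semidefinite order. Let $j_1,\dots,j_N$ be the accepted variables, so that $N<p$, and put

$$U_k=\{j_1,\dots,j_k\},\qquad L_{ik}=K^{U_{k-1}}_{ij_k}\big/\big(K^{U_{k-1}}_{j_kj_k}\big)^{1/2}.$$

Then

$$K=LL'+K(\tau_*),\qquad\sum_kL_{ik}^2\le1,\qquad\sum_{a<k\le b}L_{ik}^2=K^{U_a}_{ii}-K^{U_b}_{ii}.\tag{A.4}$$

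The method does not compute $L$. By Lemma A1, however, one test compares any entry $L_{ik}$, or any interval sum in (A.4), with a given number.

**Lemma A2.** *With probability $1-O(1/p)$,*

$$\|K(\tau)\|\le\Lambda(\tau):=\frac{50\ell}{\tau+1/p}\qquad(0\le\tau\le\tau_*).$$

**Proof.** Let $b\ge2$ be an integer and $0\preceq B\preceq A$. Let $B$ have eigenvalues $\beta_k$ and orthonormal eigenvectors $u_k$. By Jensen's inequality,

$$\operatorname{tr}(BA^{b-1})\ge\sum_k\beta_k(u_k'Au_k)^{b-1}\ge\operatorname{tr}B^b.$$

With $B=A-vv'$ this gives $\operatorname{tr}B^b\le\operatorname{tr}A^b-v'A^{b-1}v$.

From a state $A$ with columns $a_j$, the process jumps to $A-a_ja_j'/A_{jj}$ at rate $A_{jj}$. Since $\sum_ja_ja_j'=A^2$,

$$\frac{d}{d\tau}\mathrm E\operatorname{tr}K(\tau)^b\le-\mathrm E\operatorname{tr}K(\tau)^{b+1}.$$

By Jensen's inequality again, $f(\tau)=p^{-1}\mathrm E\operatorname{tr}K(\tau)^b$ satisfies $f'\le-f^{1+1/b}$. Hence $f(\tau)\le(b/\tau)^b$.

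Take $b=\lceil4\ell\rceil$. Markov's inequality gives $\Pr(\|K(\tau)\|>eb/\tau)\le p^{-3}$. Apply this at the $O(\ell)$ times $2^a/p\le\tau_*$, $a=0,1,\dots$. By monotonicity, $\|K(\tau)\|\le2eb/\tau$ for all $\tau\in[1/p,\tau_*]$, with probability $1-O(1/p)$. For $\tau<1/p$, use $\|K(\tau)\|\le p$. Both bounds are at most $\Lambda(\tau)$ in their ranges. □

Let $H=\lceil\log_2(16\sqrt p/\varepsilon)\rceil=O(\ell)$. For $h=0,\dots,H$, divide $[0,\tau_*]$ into intervals on which $\log(1+p\tau)$ increases by $4^{-h}$, the last interval possibly being shorter. The indices $k$ accepted during one interval form an *$h$-block*. There are at most $C\ell4^h$ such blocks, and the method knows them.

**Lemma A3.** *With probability $1-O(1/p)$, for every $i$ and $h$, each $h$-block contains at most $100\ell$ indices $k$ with $|L_{ik}|\ge2^{-h}$.*

**Proof.** In a state $A$, such indices arrive at rate

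$$\sum_{j:A_{jj}>0}A_{jj}\,\mathbf 1\{A_{ij}^2\ge4^{-h}A_{jj}\}\le4^h(A^2)_{ii}\le4^h\|A\|.$$

Let $X$ count these arrivals during one interval, at times when $\|K(\tau-)\|\le\Lambda(\tau)$. The integrated rate of $X$ is at most $4^h\int\Lambda(\tau)\,d\tau\le50\ell$. The exponential supermartingale of a counting process gives $\mathrm Ee^X\le e^{50(e-1)\ell}$. Thus $\Pr(X>100\ell)\le p^{-14}$.

Since $4^H\le Cp^3$, there are at most $Cp^4\ell$ choices of a row and a block. The union bound and Lemma A2 complete the proof. □

### A3.2. Sampling of blocks

Fix an outcome for which the conclusions of Lemmas A2 and A3 hold. Then $\|K(\tau_*)\|\le\varepsilon/4$. Round each $L_{ik}$ toward zero to a multiple $\widetilde L_{ik}$ of $2^{-H}$. This changes each row by at most $\varepsilon/16$ in Euclidean norm. By (A.4),

$$\max_{i,j}|K_{ij}-(\widetilde L\widetilde L')_{ij}|\le3\varepsilon/8.\tag{A.5}$$

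Let $s=32000\ell/\varepsilon^2$ and $\pi_h=\min(1,s4^{-h})$. In one *round*, keep each $h$-block independently with probability $\pi_h$, for all $h$. The same blocks are used for every row.

For each kept $h$-block $B$ and each row $i$, search $B$ by bisection. Test whether the sum of $L_{ik}^2$ over the current interval of indices is at least $4^{-h}$.

- If it is not, discard the interval.
- If it is, and the interval has several indices, search both halves.
- If it is, and the interval is $\{k\}$, read $\widetilde L_{ik}$ with $O(H)$ tests.

This finds exactly the indices $k\in B$ with $|L_{ik}|\ge2^{-h}$.

At each depth of the search, at most $4^h\sum_{k\in B}L_{ik}^2$ intervals pass the test. The search therefore costs at most $1+C\ell4^h\sum_{k\in B}L_{ik}^2$ tests. The expected cost of a round is at most

$$p\sum_{h=0}^H\pi_h\,C\ell4^h\le Cps\ell^2.\tag{A.6}$$

Fix $i$ and $j$. Let $I_h$ be the set of indices $k$ with

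$$2^{-h}\le\min(|L_{ik}|,|L_{jk}|)<2^{1-h}.$$

An index outside $I_0\cup\dots\cup I_H$ has $\widetilde L_{ik}\widetilde L_{jk}=0$. If $k\in I_h$ lies in a kept $h$-block, then both $\widetilde L_{ik}$ and $\widetilde L_{jk}$ have been read, and they show that $k\in I_h$. So, with no further tests, the method can compute

$$Z_{ij}=\sum_{h=0}^H\frac1{\pi_h}\sum_{\text{kept }h\text{-blocks }B}\ \sum_{k\in B\cap I_h}\widetilde L_{ik}\widetilde L_{jk}.$$

Its mean is $(\widetilde L\widetilde L')_{ij}$.

By Lemma A3, $|B\cap I_h|\le100\ell$. For $k\in I_h$ we have $L_{ik}^2L_{jk}^2\le4^{1-h}(L_{ik}^2+L_{jk}^2)$. Also $\pi_h^{-1}-1\le4^h/s$. The Cauchy–Schwarz inequality within each block now gives

$$\operatorname{Var}Z_{ij}\le\sum_h\frac{4^h}s\,100\ell\sum_{k\in I_h}L_{ik}^2L_{jk}^2\le\frac{400\ell}s\sum_k(L_{ik}^2+L_{jk}^2)\le\frac{\varepsilon^2}{40}.$$

So $Z_{ij}$ is within $\varepsilon/2$ of its mean with probability at least $9/10$.

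We abandon a round, and return the zero matrix, if its cost would exceed ten times the bound (A.6). By Markov's inequality, a round then returns a value within $\varepsilon/2$ of $(\widetilde L\widetilde L')_{ij}$ with probability at least $4/5$.

Let $\widehat K$ be the entrywise median of $\lceil20\ell\rceil$ independent rounds. By Hoeffding's inequality,

$$\Pr\big(|\widehat K_{ij}-(\widetilde L\widetilde L')_{ij}|>\varepsilon/2\big)\le e^{-2\cdot20\ell\cdot0.3^2}\le p^{-3}.$$

The union bound and (A.5) give (A.3). The number of tests is at most $p+2p\tau_*+Cps\ell^3\le C\varepsilon^{-2}p\ell^4$. □

## A4. Proof of Theorem 2.3

### A4.1. The method

The method has three steps, each with at most $mp$ tests.

1. Scan the variables in order. Keep a variable if the KOO tests join it to none of those already kept. Stop when the kept set $R$ has $m$ elements.
2. Make the KOO tests for all pairs meeting $R$.
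3. Find the sign of $K_{oi}$ for all $o\in R$ and $i\notin R$.

In Step 3 the sign is positive if $o=p$ or $i=p$. Otherwise, by (A.1), the model $J$ omitting $(o,p)$ and $(i,p)$ has

$$e^{-\lambda(J)}=\frac{1-K_{oi}^2-K_{op}^2-K_{ip}^2+2K_{oi}K_{op}K_{ip}}{1-K_{oi}^2}.$$

The three squares are given by KOO statistics, and $K_{op}K_{ip}>0$. So one test gives the sign.

For distinct $i,j\notin R$, let $O$ be the set of $o\in R$ that Step 2 joins to neither $i$ nor $j$. Put $\nu=|O|$, and select $(i,j)$ if

$$A_{ij}:=\Big|\frac1\nu\sum_{o\in O}\operatorname{sign}(K_{oi}K_{oj})\Big|>\frac\kappa\pi.$$

The value of $A_{ij}$ is unchanged when the variables are multiplied by non-zero constants.

### A4.2. Consistency

We may scale the variables so that $\Omega=\Sigma^{-1}$ has unit diagonal. On $\mathcal E$, Step 2 is correct, and $R$ and $O$ coincide with non-random sets determined by $J_*$. We analyze $A_{ij}$ for these non-random sets.

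The degree bound ensures that $|R|=m$. Since $\Omega_R=I$, positive definiteness gives $\sum_{o\in R}\Omega_{oi}^2\le1$. So $i$ has at most $\kappa^{-2}$ neighbours in $R$, and the same holds for $j$. Hence $\nu\ge m-2\kappa^{-2}\ge m/2$.

Put $B=\{i,j\}$. Then $\Omega_{B\cup O}$ is block diagonal, with blocks $\Omega_B$ and $I_\nu$. The $B\times O$ block of $(nS)^{-1}$ is therefore distributed as $\Omega_B^{1/2}Y$, where

$$Y=(V^{-1})_{BO},\qquad V\sim\mathrm W_{\nu+2}(n-p+\nu+2,I).$$

Partitioning $V$ gives $Y=-V_B^{-1/2}ZW^{-1}$. Here $Z$ is a $2\times\nu$ standard normal matrix, $W\sim\mathrm W_\nu(n-p+\nu,I)$, and $V_B$, $Z$ and $W$ are independent.

Let $G$ be a further independent $2\times\nu$ standard normal matrix. The law of $Y$ is invariant under right multiplication by orthogonal matrices. Hence

$$Y\overset{d}{=}(YY')^{1/2}(GG')^{-1/2}G.\tag{A.7}$$

Let $\eta=(\ell/\nu)^{1/2}$, and choose $C_0$ so that B2 implies $n-p\ge100m$. The following statements hold with probability $1-O(p^{-3})$ and with absolute implied constants.

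The condition number of $W$ is bounded. By Bernstein's inequality, each of $V_B$, $ZW^{-2}Z'$ and $GG'$ is a positive multiple of $I_2+O(\eta)$. The same is then true of the matrix multiplying $G$ in (A.7). That matrix thus changes the direction of every column of $G$ by an angle $O(\eta)$.

The directions of the columns of $G$ are independent and uniform. The two coordinates of $\Omega_B^{1/2}y$ have the same sign when the direction of $y$ lies in two fixed arcs, whose total uniform measure is $1/2+\pi^{-1}\arcsin\Omega_{ij}$. Apply Hoeffding's inequality to these arcs, enlarged and reduced by $O(\eta)$. We obtain

$$\Big|A_{ij}-\frac2\pi\arcsin|\rho_{ij}|\Big|\le C\eta\le C\kappa\sqrt{2/C_1}$$

with probability $1-O(p^{-3})$.

For large $C_1$ the right side is less than $\kappa/\pi$, so the decision on $(i,j)$ is correct. The union bound over all pairs completes the proof. □

## A5. Proof of Theorem 2.4

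The proof of Theorem 2.3 shows that sampling errors can reveal pairs that are never examined. We therefore hide these errors behind a random perturbation of $\Sigma^{-1}$.

Choose $\delta$ with $p/\sqrt n=o(\delta)$ and $\delta=o(p^{-1/2})$. This is possible because $n/p^3\to\infty$. Let $N$ be symmetric, with independent $\mathrm N(0,\delta^2)$ entries on and below the diagonal, and put

$$\Omega^\circ=(1-2\kappa)I+2\kappa\mathbf 1\mathbf 1'+N.$$

For $e\in\boldsymbol\omega$, let $\Omega^e$ be $\Omega^\circ$ with its two entries at $e$ set to zero.

We have $\|N\|=o_P(1)$ and $\kappa<1/4$. So, with probability tending to one, $\Omega^\circ$ and all the $\Omega^e$ are positive definite and bounded above by $\bar\Omega=2I+\mathbf 1\mathbf 1'$, and each $\Omega^e$ satisfies B1 with $J_*=\boldsymbol\omega\setminus\{e\}$. We work on this event, and draw $S$ with $\Sigma^{-1}=\Omega^e$.

For a symmetric matrix $A$, let $A_{-e}$ list its entries on and below the diagonal other than $e$. We call these positions *free*.

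**Lemma A4.** *The total variation distance between the laws of $(S^{-1})_{-e}$ and $\Omega^\circ_{-e}$ tends to zero, uniformly in $e$.*

**Proof.** By symmetry, take $e=(1,2)$. Let $nS_0\sim\mathrm W_p(n,I)$ be independent of $N$. Write $\Omega^e=LL'$ and $S_0^{-1}=GG'$, with lower triangular Cholesky factors. We may take $S^{-1}=MM'$, where $M=LG$. Since $L_{21}=0$, we have $M_{21}=cM_{22}$ with $c=G_{21}/G_{22}$.

Fix $S_0$, and consider the map $X=\Omega^\circ_{-e}\mapsto Y=(S^{-1})_{-e}$. In the free coordinates, the maps $L\mapsto X$, $L\mapsto M$ and $M\mapsto Y$ are injective and triangular. Their diagonal derivatives at position $(i,j)$ are as follows.

- For $L\mapsto X$, the derivative is $L_{jj}$, doubled if $i=j$.
- For $L\mapsto M$, it is $G_{jj}$.
- For $M\mapsto Y$, it is $M_{jj}=L_{jj}G_{jj}$, doubled if $i=j$, with an extra factor $1+c^2$ at $(2,2)$.

Hence $X\mapsto Y$ is injective, with constant Jacobian

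$$\mathcal J=(1+c^2)\prod_{(i,j)\text{ free}}G_{jj}^2.$$

By the Bartlett decomposition, the variables $n/G_{jj}^2$ are independent $\chi^2_{n-p+j}$. The logarithm of the product therefore has mean and variance $O(p^3/n)$. Also $c=o_P(1)$. Thus $\log\mathcal J=o_P(1)$.

Let $\phi$ be the normal density of $X$, and put $E=S^{-1}-\Omega^e=L(S_0^{-1}-I)L'$. Then

$$\log\frac{\phi(X)}{\phi(Y)}=\frac1{\delta^2}\sum_{\text{free}}\Big(N_{ij}E_{ij}+\frac12E_{ij}^2\Big).\tag{A.8}$$

We have $S_0^{-1}-I=-(S_0-I)+R$ with $\|R\|=O_P(p/n)$. Given $N$, the entries of $L(S_0-I)L'$ are centered, with variance $O(1/n)$. Also $\|LRL'\|_F\le\|R\|\operatorname{tr}\Omega^e$. Hence $\|E\|_F=O_P(p/\sqrt n)$.

Next write $\sum_{\text{free}}N_{ij}E_{ij}=\operatorname{tr}(\widetilde NE)$, where $\widetilde N$ is $N$ with its off-diagonal entries halved and its entries at $e$ set to zero. The matrix $A=L'\widetilde NL$ is independent of $S_0$, and

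$$\|A\|_F^2\le\operatorname{tr}(\bar\Omega\widetilde N\bar\Omega\widetilde N)=4\|\widetilde N\|_F^2+4\|\widetilde N\mathbf 1\|^2+(\mathbf 1'\widetilde N\mathbf 1)^2=O_P(\delta^2p^2).$$

Consequently,

$$\operatorname{tr}(\widetilde NE)=\operatorname{tr}\{A(S_0^{-1}-I)\}=O_P\big(\delta p\,(n^{-1/2}+p^{3/2}/n)\big)=O_P(\delta p/\sqrt n).$$

By the choice of $\delta$, (A.8) is $o_P(1)$.

The density of $(S_0,Y)$ with respect to the law of $(S_0,X)$, evaluated at $(S_0,Y)$, is $\phi(X)/\{\mathcal J\phi(Y)\}$. We have shown that it tends to one in probability. This implies convergence in total variation. □

We now prove the theorem. Suppose that $J$ omits at most $k$ pairs, and let $B$ be the set of their endpoints. By the first fact in Section A1,

$$\lambda(J)=\max_X\log\det\{I+(S^{-1})_BX\}.$$

Here $X$ ranges over the symmetric matrices supported on the omitted pairs for which $\{(S^{-1})_B\}^{-1}+X$ is positive definite. So $\lambda(J)$ depends only on $(S^{-1})_B$. We say that the evaluation *touches* the pairs within $B$. There are at most $k(2k-1)$ of them.

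Choose $e$ uniformly from $\boldsymbol\omega$. By Lemma A4, we can couple $S^{-1}$ with a copy $\Omega^\bullet$ of $\Omega^\circ$, independent of $e$, so that the two matrices agree outside $e$ with probability $1-o(1)$.

Run the procedure with $\Omega^\bullet$ in place of $S^{-1}$, using the same random numbers. This run is independent of $e$. It touches at most $Qk(2k-1)$ pairs, and its output equals $\boldsymbol\omega\setminus\{e\}$ for at most one value of $e$. If the coupling succeeds and this run does not touch $e$, then the real run is identical to it. Therefore

$$1-\alpha\le\frac{Qk(2k-1)+1}{p(p-1)/2}+o(1),$$

which proves the theorem. □
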